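# Online Learning with a Gaussian Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online linear optimization in which the decision maker is shown, before acting, the adversary's payoff vector plus Gaussian noise of known variance $\sigma^2$. The payoff vector is bounded and is revealed afterwards. The benchmark is the best of *all* policies that map forecasts to decisions, each scored by its expected payoff over the noise. We show that the regret after $T$ rounds is $O(\log T)$ on every compact convex decision set in $\mathbb R^n$, at every noise level $\sigma>0$. The set need not be curved and the policies need not be Lipschitz.

We also bound the coefficient of $\ln T$ from both sides. For payoffs in a ball of radius $R$, it is at most $\frac12\sigma w(1+R/\sigma)^{n-1}$, where $w$ is the Gaussian width of the decision set. This bound is exact for $n=1$, becomes exact for every $n$ as $R/\sigma\to0$, and is always tight up to a factor depending only on $n$.

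## 1 Introduction

Consider a driver who selects a route every morning after reading a traffic forecast. The actual travel times follow no statistical law, but the forecast equals the truth plus a random error. How far should the forecast be trusted? The best rule may be a complicated function of the forecast, and it depends on traffic that has not yet occurred. We ask how closely an online algorithm can match this rule.

Hazan and Megiddo [HM07] studied such *state information*, that is, partial knowledge of the current cost function, and found two different effects. First, state information can reduce regret. Over the Euclidean ball, one coordinate of the cost vector, if bounded away from zero, lowers the regret against the best fixed point from $\sqrt T$ to $\log T$. Second, the regret becomes large once the benchmark may use the information too. Against Lipschitz policies of a $d$-dimensional state it is $\Omega(T^{1-1/d})$.

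Each effect has since been studied further. Dekel et al. [DFHJ17] extended the first to directional hints over strongly convex sets, and showed that it fails over polytopes; see also [BCKP20]. Comparison queries give bounded or logarithmic regret over general sets [BGI+23, DGLR26]. In these results the benchmark is a fixed point, which is denied the information that the algorithm enjoys. For Lipschitz policies, chaining improves the upper bound of [HM07] (see [RS15, CGGG17]), but the regret is necessarily polynomial.

We show that when the state is a Gaussian forecast of a linear payoff, logarithmic regret is attainable over every decision set, against a benchmark that uses the forecast in the best possible way. This does not contradict the lower bounds above, in which the adversary controls the state completely. Here it controls the payoffs but not the forecast errors.

Our main result describes the minimax regret $V_T$ quite precisely. Let the payoffs range over the ball of radius $R$, and let $w>0$ be the Gaussian width of the decision set. Then, for a constant $a_n>0$ depending only on $n$,

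$$\max\Big\{1,\ a_n\big(1+\tfrac R\sigma\big)^{n-1}\Big\}\ \le\ \liminf_{T\to\infty}\frac{V_T}{\frac12\sigma w\ln T}\ \le\ \limsup_{T\to\infty}\frac{V_T}{\frac12\sigma w\ln T}\ \le\ \big(1+\tfrac R\sigma\big)^{n-1}.\tag{1}$$

The decision set enters only through $\sigma w$, the apparent payoff from optimizing against pure noise. A simplex is as good as a ball of the same width.

The earlier model closest to ours is the sequential compound decision problem of statistics [Rob51, Han57]. There the general rate is $\sqrt T$, and logarithmic rates come from smoothness conditions on the Bayes risk. We discuss it in section 5.2.

Several of our tools are known. The first algorithm follows the leader [Han57, KV05]. Bounding the trace of a smoothed Hessian by Gaussian integration by parts [Ste81] is an idea used by Abernethy et al. [ALST14] for perturbed leaders. The monotonicity of Gaussian posterior means is classical [Efr11], and the log-determinant potential appears, for example, in [HKKA06]. We combine these to show that the forecast perturbs the leader in exactly those directions in which the adversary has moved. The sharp constant requires two further ideas: rare restarts, and a triangularization of the Jacobian of the final leader.

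In section 3 we prove an explicit logarithmic bound. In section 4 we obtain the upper bound of (1), and a corresponding bound for every compact set of payoffs. Section 5 contains the lower bounds.

## 2 Preliminaries

We use payoffs rather than costs. Let $\mathcal P\subset\mathbb R^n$ be a compact convex set of decisions and $\mathcal C\subset\mathbb R^n$ a compact set of payoff vectors, with $R=\max_{c\in\mathcal C}|c|$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let

$$h(v)=\max_{x\in\mathcal P}\langle v,x\rangle,\qquad w=\mathbf E\,h(\xi),\quad \xi\sim N(0,I).$$

In round $t$ the adversary picks $c_t\in\mathcal C$. The decision maker sees the *forecast* $k_t=c_t+\sigma\xi_t$, where $\xi_t\sim N(0,I)$ is fresh noise and $\sigma>0$ is known. It then picks $x_t\in\mathcal P$, receives $\langle c_t,x_t\rangle$, and learns $c_t$. We denote the density of $N(c,\sigma^2I)$ by $p_c$.

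**Regret.** A *policy* is any measurable map $y:\mathbb R^n\to\mathcal P$. Its value in round $t$ is

$$F_t(y)=\int\langle c_t,y(k)\rangle\,p_{c_t}(k)\,dk .$$

Averaging over the noise is necessary, since an unrestricted policy chosen in hindsight could otherwise memorize the realized forecasts. Once the past and the algorithm's coins are fixed, its reply to $k_t$ is itself a policy $y^{(t)}$.

**Definition 1** *The regret is $\sup_y\sum_{t=1}^TF_t(y)-\sum_{t=1}^TF_t(y^{(t)})$, where $y$ ranges over all policies. The minimax regret $V_T$ is the infimum over algorithms of the supremum over $c_1,\dots,c_T\in\mathcal C$ of the expected regret.*

Our algorithms determine $y^{(t)}$ from $c_1,\dots,c_{t-1}$ alone, and their bounds hold for every sequence. They therefore hold against adaptive adversaries as well.

**A linear reformulation.** Dividing payoffs and forecasts by $\sigma$ divides the regret by $\sigma$, so *all proofs take $\sigma=1$*. Put

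$$\gamma=p_0,\qquad L_c(k)=p_c(k)/\gamma(k)=e^{\langle c,k\rangle-|c|^2/2}.$$

For a vector field $m$ on $\mathbb R^n$ define

$$[y,m]=\int\langle y,m\rangle\,\gamma\,dk,\qquad U(m)=\int h(m)\,\gamma\,dk=\max_y\,[y,m].$$

Then $F_t(y)=[y,g_t]$ for the field $g_t=L_{c_t}c_t$. Let

$$m_0(k)=k,\qquad m_t=m_0+g_1+\dots+g_t .$$

The benchmark equals $U(m_T-m_0)$. Since $U(\pm m_0)=w$, adding or subtracting $m_0$ changes $U$ by at most $w$.

Finally, a *weight* is a locally Lipschitz function $\psi\ge0$ such that $\psi$ and $|\nabla\psi|$ are integrable. Its *perimeter* relative to $\mathcal P$ is

$$\mathrm{Per}(\psi)=\int h(-\nabla\psi)\,dk .$$

For $\sigma=1$ we have $\mathrm{Per}(p_c)=w$ for every $c\in\mathbb R^n$.

## 3 A first logarithmic bound

The following algorithm weighs each past payoff vector by how well it explains the current forecast.

**Algorithm ALG1.** In round $t$, choose

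$$x_t\in\arg\max_{x\in\mathcal P}\Big\langle k_t+\sum_{s<t}\exp\Big(\frac{\langle c_s,k_t\rangle-|c_s|^2/2}{\sigma^2}\Big)c_s,\ x\Big\rangle .$$

**Theorem 1** *Let $r$ be the dimension of $\mathcal P$, and suppose that $\mathcal C$ can be partitioned into $N$ sets of diameter at most $\rho$. On every sequence, the regret of ALG1 is at most*

$$\sigma w\Big[2+rN e^{\rho^2/\sigma^2}\Big(\frac{R^2}{\sigma^2}+\ln\Big(1+\frac{TR^2}{\sigma^2}\Big)\Big)\Big].$$

The partition is used only in the analysis. One may always take $N=1$ and $\rho=2R$.

It is convenient to interpolate between rounds. For real $\tau\in(0,T]$ put $c_\tau=c_{\lceil\tau\rceil}$, $L_\tau=L_{c_\tau}$ and $m_\tau=m_0+\int_0^\tau L_sc_s\,ds$. Since $\nabla L_c=L_cc$, the Jacobian of $m_\tau$ is

$$A_\tau(k)=I+\int_0^\tau L_s(k)\,c_sc_s^\top ds\ \succeq\ I .$$

Thus $m_\tau$ is a local diffeomorphism, and the *leader* $y_\tau=\nabla h\circ m_\tau$ is defined almost everywhere. ALG1 uses the policy $y_{t-1}$ in round $t$. By telescoping,

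$$\mathrm{Regret}(\mathrm{ALG1})\le 2w+\sum_{t=1}^T\beta_t,\qquad \beta_t=U(m_t)-U(m_{t-1})-[y_{t-1},g_t]\ \ge0.\tag{2}$$

**Smoothing.** Let $\tilde h(v)=\mathbf E\,h(v+\alpha\xi)$ with $\alpha>0$. This function is smooth and convex, has a bounded Hessian, and satisfies $\tilde h\ge h$ and $\nabla\tilde h\in\mathcal P$. As $\alpha\to0$, it converges uniformly to $h$, and $\nabla\tilde h\to\nabla h$ wherever $h$ is differentiable.

When estimating $\sum_t\beta_t$, we define $U$ and $y_\tau$ with $\tilde h$ in place of $h$, while $w$ and $\mathrm{Per}$ keep their meaning. No constant will depend on $\alpha$, so the estimates pass to $h$ by dominated convergence. With $H_\tau=\nabla^2\tilde h\circ m_\tau$, Taylor's formula gives

$$\sum_t\beta_t=\int_0^T(\lceil\tau\rceil-\tau)\,Q(\tau)\,d\tau,\qquad Q(\tau)=\int\gamma L_\tau^2\;c_\tau^\top H_\tau c_\tau\,dk.\tag{3}$$

The next lemma bounds the Hessian by a divergence, which can then be integrated by parts.

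**Lemma 2** *Let $m$ be a smooth field whose Jacobian has a positive definite symmetric part $A(k)$. Put $y=\nabla\tilde h\circ m$ and $H=\nabla^2\tilde h\circ m$.*

*(i) We have $\operatorname{div}y=\operatorname{tr}(HA)\ge0$, and $b^\top Hb\le(b^\top A^{-1}b)\operatorname{div}y$ for every vector $b$.*

*(ii) For every weight $\psi$, we have $\int\psi\operatorname{div}y=-\int\langle y,\nabla\psi\rangle\le\mathrm{Per}(\psi)$.*

*Proof.* The Jacobian of $y$ is $H\,Dm$, and $H$ is symmetric and positive semidefinite. This gives the identity in (i). The inequality follows from $A^{1/2}HA^{1/2}\preceq\operatorname{tr}(HA)I$.

For compactly supported $\psi$, the identity in (ii) is integration by parts. In general, multiply $\psi$ by cutoffs that increase to $1$ and whose gradients tend uniformly to $0$. The limit is justified because $\operatorname{div}y\ge0$ and $y$ is bounded. The inequality holds because $y\in\mathcal P$. ∎

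*Proof of Theorem 1.* Let $E$ be the $r$-dimensional subspace parallel to $\mathcal P$, and let a bar denote projection or compression to $E$. The range of $H_\tau$ lies in $E$, so Lemma 2(i) also holds with $\bar b^\top\bar A^{-1}\bar b$ in place of $b^\top A^{-1}b$.

Fix $\tau$ and write $c=c_\tau$. Let $S$ be the set of times $s\le\tau$ at which $c_s$ lies in the same part of $\mathcal C$ as $c$. Put

$$B=e^{-R^2}I_E+\int_S\bar c_s\bar c_s^\top ds,\qquad v=B^{-1}\bar c .$$

For $u\in E$ we have $\langle\bar c,u\rangle=e^{-R^2}\langle v,u\rangle+\int_S\langle c_s,v\rangle\langle c_s,u\rangle ds$. Applying Cauchy–Schwarz and maximizing over $u^\top A_\tau(k)u\le1$ gives

$$\bar c^\top\bar A_\tau(k)^{-1}\bar c\ \le\ e^{-2R^2}|v|^2+\int_S\frac{\langle c_s,v\rangle^2}{L_s(k)}\,ds .$$

Completing the square shows that $\gamma L_c^2/L_{c'}=e^{|c-c'|^2}p_{2c-c'}$. This weight has perimeter $e^{|c-c'|^2}w$. Apply Lemma 2, with $c'=0$ for the first term and $c'=c_s$ for the second:

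$$Q(\tau)\le w\Big(e^{-R^2}|v|^2+e^{\rho^2}\int_S\langle c_s,v\rangle^2ds\Big)\le we^{\rho^2}\,\bar c^\top B^{-1}\bar c .$$

The last factor is the time derivative of $\ln\det B$ for the current part. For each of the $N$ parts, $\ln\det B$ increases by at most $r(R^2+\ln(1+TR^2))$ in total. Now use (2) and (3). ∎

**Corollary 3** *If $\mathcal P$ is a zonoid, such as a Euclidean ball or a cube, Theorem 1 holds with $r$ replaced by $1$.*

*Proof.* The support function of a zonoid is an integral of support functions of segments. Both $w$ and the regret of ALG1 on a fixed sequence are linear in $h$, because the fields $m_t$ do not depend on $\mathcal P$. ∎

## 4 The sharp constant

Theorem 1 charges the full width of $\mathcal P$ for every direction and for every part of $\mathcal C$. We now remove this loss. The resulting constant is the perimeter of the maximum-likelihood envelope.

**Definition 2** *Let $\bar p(k)=\max_{c\in\mathcal C}p_c(k)$ and $\kappa=\sigma^2\,\mathrm{Per}(\bar p)$.*

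### 4.1 An algorithm with rare restarts

The second algorithm moves a small share of its decision to a fresh copy of ALG1 after each round. The share reflects how unusual the latest payoff vector was.

**Algorithm ALG2($T$).** Set $M_0=\sigma^2I$. In round $t$:

- For $0\le s<t$, let $x_t^s$ be the reply of ALG1 to $k_t$ when its history is $c_{s+1},\dots,c_{t-1}$.
- Play $x_t=\big(1-\sum_{s=1}^{t-1}\omega_s\big)x_t^0+\sum_{s=1}^{t-1}\omega_sx_t^s$.
- On learning $c_t$, set $M_t=M_{t-1}+c_tc_t^\top$ and

$$\ell_t=\ln\frac{\det M_t}{\det M_{t-1}},\qquad\omega_t=\frac{\ell_t}{\ln^2T+n\ln(1+TR^2/\sigma^2)} .$$

Since $\sum_t\ell_t\le n\ln(1+TR^2/\sigma^2)$, the shares sum to at most $1$, and hence $x_t\in\mathcal P$.

**Theorem 4** *For fixed $\mathcal P$, $\mathcal C$ and $\sigma$, the worst-case regret of ALG2 is at most $(\kappa/2+o(1))\ln T$ as $T\to\infty$.*

The proof uses the quantity

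$$\Delta_t=U(m_t)-[y_T,m_t]\ \ge0,$$

which measures how far the final leader is from optimal on the first $t$ rounds. If $\Delta_t$ is large, a restart after round $t$ beats the benchmark. If the $\Delta_t$ are small, the leaders have nearly the same local Jacobian, and each direction can be charged only its own eigenvalue. The next lemma, proved in Appendix A, makes the second statement precise.

**Lemma 5** *Let $\sigma=1$. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\mathcal P,\mathcal C)$ such that, for every $T\ge3$ and every sequence,*

$$\sum_t\beta_t\le\Big(\frac\kappa2+\varepsilon\Big)\ln T+C\ln\ln T+\frac C{\ln^3T}\sum_t\ell_t\Delta_t .$$

*Proof of Theorem 4.* Let $\mathcal A_s$ be the algorithm that runs ALG1 and erases its history once, after round $s$. Let $B_T=O(\ln T)$ be the bound of Theorem 1. Applying that theorem before and after the restart, the total value of $\mathcal A_s$ is at least

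$$U(m_s-m_0)+U(m_T-m_s)-2B_T\ \ge\ U(m_s)-w+[y_T,m_T-m_s]-2B_T .$$

The benchmark is at most $[y_T,m_T]+w$. Therefore

$$\mathrm{Regret}(\mathcal A_s)\le2B_T+2w-\Delta_s .$$

In round $t$, every $\mathcal A_s$ with $s\ge t$ agrees with ALG1. Thus, on a given sequence, ALG2 is a fixed convex combination: $\mathcal A_s$ has coefficient $\omega_s$, and ALG1 has the remainder. Values are linear in the policy, and the right side of (2) is nonnegative. It follows that

$$\mathrm{Regret}(\mathrm{ALG2})\le2w+\sum_t\beta_t+(2B_T+2w)\sum_s\omega_s-\sum_s\omega_s\Delta_s .$$

The third term is $O(1)$, since $\sum_s\omega_s=O(1/\ln T)$. For large $T$ we have $\omega_s\ge C\ell_s/\ln^3T$, so the fourth term cancels the last term in Lemma 5. As $\varepsilon$ was arbitrary, the theorem follows. ∎

**Corollary 6** *If $\mathcal C$ is the ball of radius $R$ about the origin, then $\kappa\le\sigma w(1+R/\sigma)^{n-1}$.*

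*Proof.* Here $\bar p(k)=(2\pi)^{-n/2}e^{-(|k|-R)_+^2/2}$, and $R=0$ gives $\kappa=w$. Put $I_j=\int_0^\infty s^je^{-s^2/2}ds$. In polar coordinates,

$$\kappa=\frac w{I_n}\int_0^\infty(R+s)^{n-1}se^{-s^2/2}ds=w\sum_{j=0}^{n-1}\binom{n-1}jR^j\,\frac{I_{n-j}}{I_n}.$$

The sequence $I_j$ is log-convex and $I_1<I_2$, so it increases for $j\ge1$. Each ratio is therefore at most $1$. ∎

**Implementation and running time.** In round $t$, ALG1 uses $O(nt)$ arithmetic operations and one linear optimization over $\mathcal P$. ALG2 uses $O(nt+n^2)$ operations and $t$ linear optimizations. Against a fixed sequence one optimization per round suffices: restart at most once, after round $s$ with probability $\omega_s$. The expected regret is the same.

### 4.2 Extensions

**Correlated errors.** Suppose the noise has a known covariance $\Sigma\succ0$. Replace $c$ by $\Sigma^{-1/2}c$, $k$ by $\Sigma^{-1/2}k$, and $\mathcal P$ by $\Sigma^{1/2}\mathcal P$. All the results apply to this equivalent problem, and $\sigma w$ becomes $\mathbf E\,h(\Sigma^{1/2}\xi)$.

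**Other measurements.** Suppose the adversary also picks a vector $s_t$ in a compact set $\mathcal S\subset\mathbb R^d$, related to $c_t$ in an arbitrary way. It is shown along with the forecast, with independent $N(0,\sigma^2I)$ noise, and is revealed afterwards. This is our problem with decisions $\mathcal P\times\{0\}$ and payoffs $\mathcal C\times\mathcal S$.

The regret against all policies of both observations is therefore still logarithmic. The envelope factors, so $\kappa$ is multiplied by $\int\max_{s\in\mathcal S}p_s$. Thus the dimension of the side information affects the coefficient of $\ln T$ but not the order of growth.

## 5 Limitations of learning with a forecast

We first prove the lower bounds in (1). Both use the familiar device of a conjugate prior; see, for example, [Vov01]. We then discuss the assumptions of the model.

### 5.1 Lower bounds

**Lemma 7** *If $\mathcal C$ contains a neighborhood of the origin, then $\liminf_{T\to\infty}V_T/\ln T\ge\sigma w/2$.*

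*Proof.* Put $\varepsilon=1/\ln T$. Draw $\mu\sim N(0,\varepsilon^6I)$, and then draw the $c_t$ independently from $N(\mu,\varepsilon^2I)$. Extend the given algorithm arbitrarily to histories that leave $\mathcal C$.

The probability of leaving $\mathcal C$ is $e^{-\Omega(\ln^2T)}$, and the regret never exceeds $\operatorname{diam}(\mathcal P)\sum_t|c_t|$ in absolute value. By Cauchy–Schwarz, this event contributes $o(1)$ to the expected regret. So it suffices to bound the expected regret under this distribution.

The vectors $\mathbf E[c_t\mid\mu,k_t]$ and $\mathbf E[c_t\mid c_1,\dots,c_{t-1},k_t]$ are centered Gaussians, with covariances $v_*I$ and $v_tI$, say. The best policy for $\mu$ earns $w\sqrt{v_*}$ per round in expectation. The algorithm earns at most $w\sqrt{v_t}$.

Before round $t$, each coordinate of $\mu$ has posterior variance $s_t=\varepsilon^2/(\varepsilon^{-4}+t-1)$. Gaussian conditioning gives

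$$v_*=\varepsilon^6+\frac{\varepsilon^4}{1+\varepsilon^2},\qquad v_*-v_t=\frac{s_t}{(1+\varepsilon^2)(1+\varepsilon^2+s_t)} .$$

Hence the expected regret is at least

$$w\sum_{t=1}^T\frac{v_*-v_t}{2\sqrt{v_*}}\ \ge\ \frac w2\sum_{t=1}^T\frac{1-O(\varepsilon^2)}{\varepsilon^{-4}+t-1}=\Big(\frac w2-o(1)\Big)\ln T.\qquad∎$$

A more accurate forecast also strengthens the benchmark, which can then treat distant regions of $\mathcal C$ separately. The next lemma, proved in Appendix B, shows that Corollary 6 captures this effect.

**Lemma 8** *For each $n\ge2$ there are constants $R_n,a_n'>0$ with the following property. If $\mathcal C$ is the ball of radius $R\ge R_n\sigma$ about the origin, then $\liminf_{T\to\infty}V_T/\ln T\ge a_n'\,\sigma w\,(R/\sigma)^{n-1}$.*

**Theorem 9** *Let $\mathcal C$ be the ball of radius $R>0$ about the origin. Then (1) holds for every $\sigma>0$ and every compact convex $\mathcal P$ with more than one point. In particular, $V_T\sim\frac12\sigma w\ln T$ when $n=1$.*

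*Proof.* The upper bound follows from Theorem 4 and Corollary 6. For the lower bound, use Lemma 7 for all $R$, and Lemma 8 when $n\ge2$ and $R\ge R_n\sigma$. Choose $a_n$ small enough that Lemma 7 covers the remaining cases. ∎

### 5.2 The relation to compound decision theory

In the compound decision problem of Robbins [Rob51], a statistician faces an arbitrary list of parameters and sees one noisy observation of each. The benchmark is the best rule for the empirical distribution of the parameters. Definition 1 is a sequential version of this criterion, in which past parameters are revealed. Online label shift [WGSW21] has a similar structure.

For finite problems the classical total regret is $O(\sqrt T)$ [Han57, VR66]. Faster rates are known under regularity conditions on the likelihood ratios or on the Bayes envelope [HVR65, Gil69]; see also [AABR09]. Theorems 1 and 4 need no such hypothesis for Gaussian observations and linear payoffs. They allow a continuum of parameters, any decision set, and arbitrarily degenerate empirical distributions.

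Chen et al. [CLS+25] also use Stein's identity for Gaussian compound selection. Their problem is offline and the parameters are never revealed. Their general rate is of order $T^{-1/2}$ per decision, up to logarithmic factors.

Our results rely on both the feedback and the noise law.

- *Feedback.* Take $\mathcal P=[-1,1]$. If payoffs are never revealed, the constant sequences $c_t=\pm\sigma/\sqrt T$ produce observations at Kullback–Leibler divergence $2$. Every algorithm then errs with constant probability in each round, which costs $\Omega(\sigma\sqrt T)$.
- *Noise.* Take $\mathcal P=[-1,1]$, independent random signs $c_t$, and noise uniform on $[-2,2]$. The forecast either reveals $c_t$ or is useless, each with probability $\frac12$. Every algorithm earns at most $T/2$ in expectation, while the best policy has value $T/2+\frac12|\sum_tc_t|$. The regret is $\Omega(\sqrt T)$.

Two questions remain open. We have not determined the limit of $V_T/\ln T$, or shown that it exists, for $n\ge2$ and a fixed ratio $R/\sigma$. Also, the $o(1)$ term in Theorem 4 depends on the dimension and on $\mathcal C$, and we do not know how large $T$ must be for it to be negligible.

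## A Proof of Lemma 5

We begin with a statement about matrices. It says that if $\bar H_\tau A_\tau$ stays close to one matrix $J$, then the integral of $\operatorname{tr}(\bar H_\tau\,dA_\tau)$ is at most about $\operatorname{tr}J\cdot\ln T$. The usual determinant argument would lose a factor of $n$.

**Proposition 1** *Fix $K,\delta>0$ and $\eta\in(0,1)$, and let $T\ge3$. Let $b_\tau\in\mathbb R^n$ be constant on each interval $(t-1,t]$, with $|b_\tau|\le K$, and put $A_\tau=I+\int_0^\tau b_sb_s^\top ds$. Let $\bar H_\tau\succeq0$ satisfy $\operatorname{tr}(\bar H_\tau A_\tau)\le K$. Let $J$ be a real matrix with $\|J\|\le K$ whose eigenvalues are all within $\zeta$ of $[0,\infty)$. Suppose that*

$$A_\tau J=A_\tau\bar H_\tau A_\tau+A_\tau^{1/2}X_\tau A_\tau^{1/2}+A_\tau^{1/2}Y_\tau,$$

*and put $\epsilon_\tau=\zeta+\delta+\|X_\tau\|+\|Y_\tau\|/\ln^3T$. Then, with $C=C(n,K,\delta,\eta)$,*

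$$\int_0^T(\lceil\tau\rceil-\tau)\,b_\tau^\top\bar H_\tau b_\tau\,d\tau\le\frac{1+\eta}2(\operatorname{tr}J+n\zeta)\ln T+2n\int_0^T\epsilon_\tau\,b_\tau^\top A_\tau^{-1}b_\tau\,d\tau+C\ln\ln T .$$

*Proof.* We often omit the index $\tau$. By Schur's theorem, we may work in an orthonormal basis of $\mathbb C^n$ in which $J$ is upper triangular. Let $\lambda_i$ be the point of $[0,\infty)$ nearest to $J_{ii}$, and put $\Lambda=\operatorname{diag}(\lambda_i)$. Then $\lambda_i\le K$ and $\sum_i\lambda_i\le\operatorname{tr}J+n\zeta$.

Let $G=(\ln T)^6\operatorname{diag}(1,a^2,\dots,a^{2n-2})$ with $a\ge1$. Conjugation by $G^{1/2}$ divides each entry of $J$ above the diagonal by at least $a$. So for a suitable $a=a(n,K,\delta)$,

$$G^{1/2}JG^{-1/2}=\Lambda+Z,\qquad\|Z\|\le\zeta+\delta .$$

Put $B=A+G$, and split $b=b'+b''$ with $b'=AB^{-1}b$. Then

$$b^*\bar Hb\le(1+\eta)\,b'^*\bar Hb'+(1+1/\eta)\,b''^*\bar Hb''.\tag{4}$$

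*The term $b''$.* We have $\bar H\preceq KA^{-1}$ and $B^{-1}AB^{-1}\preceq B^{-1}$. Hence

$$b''^*\bar Hb''\le K\,b^*(A^{-1}-2B^{-1}+B^{-1}AB^{-1})b\le K\,b^*(A^{-1}-B^{-1})b=K\frac d{d\tau}\ln\frac{\det A}{\det B}.$$

The integral of this term is at most $K\ln\det(I+G)\le C\ln\ln T$.

*The term $b'$.* Write $B=W^*W$, where $W$ is upper triangular with positive diagonal. The matrix $WJW^{-1}$ is upper triangular, with diagonal entries $J_{ii}$. It also equals $W^{-*}(AJ+GJ)W^{-1}$. Therefore

$$WJW^{-1}=P_1+P_2+Z',\qquad P_1=W^{-*}A\bar HAW^{-1},\quad P_2=W^{-*}G^{1/2}\Lambda G^{1/2}W^{-1},$$

where $Z'$ collects the terms containing $X$, $Y$ and $Z$. The matrices $A^{1/2}W^{-1}$ and $G^{1/2}W^{-1}$ are contractions, and $\|W^{-1}\|\le1/\ln^3T$. Thus $\|Z'\|\le\epsilon_\tau$.

Both $P_1$ and $P_2$ are positive semidefinite. The entries of their sum below the diagonal have modulus at most $\epsilon_\tau$. The sum is Hermitian, so the same holds above the diagonal. Its diagonal entries are at most $\lambda_i+\epsilon_\tau$. By diagonal dominance,

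$$P_1\preceq P_1+P_2\preceq\Lambda+n\epsilon_\tau I .$$

Put $v=W^{-*}b$, so that $|v|^2=b^*B^{-1}b\le b^*A^{-1}b$. Then

$$b'^*\bar Hb'=v^*P_1v\le\sum_i\lambda_i|v_i|^2+n\epsilon_\tau\,b^*A^{-1}b.\tag{5}$$

Differentiating $B=W^*W$ gives $vv^*=S+S^*$, where $S=\dot WW^{-1}$ is upper triangular with real diagonal. In particular, $|v_i|^2=\frac d{d\tau}\ln W_{ii}^2$. Initially $W_{ii}^2=1+G_{ii}$, and at all times $W_{ii}^2\le B_{ii}\le1+G_{ii}+K^2T$. Hence

$$\int_0^T|v_i|^2d\tau\le\ln(1+K^2T).$$

Within a round, $\dot v=-S^*v$ and $\|S\|\le|v|^2$, so the derivative of $|v_i|^2$ is at most $2|v|^4$ in modulus. The factor $\lceil\tau\rceil-\tau$ has mean $\frac12$ on each round, and $|v|^2\le K^2/\ln^6T$. It follows that

$$\int_0^T(\lceil\tau\rceil-\tau)|v_i|^2d\tau\le\frac12\int_0^T|v_i|^2d\tau+2\int_0^T|v|^4d\tau\le\frac12\ln T+C .$$

Together with (4) and (5), this proves the proposition. ∎

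*Proof of Lemma 5.* We use the smoothed quantities of section 3, including in the definition of $\Delta_t$. Fix $\eta\in(0,1)$. Constants denoted by $C$ may depend on $\eta$, $\mathcal P$ and $\mathcal C$. Constants implied by $O(\eta)$ depend only on $\mathcal P$ and $\mathcal C$.

*Localization.* Put

$$M_\tau=I+\int_0^\tau c_sc_s^\top ds,\qquad f(\tau)=c_\tau^\top M_\tau^{-1}c_\tau,$$

so that $\int_{t-1}^tf=\ell_t$. Let $\Gamma(k)=e^{R|k|+R^2/2}$ and $\Omega=\gamma\Gamma^3$. Since $1/\Gamma\le L_c\le\Gamma$ for $c\in\mathcal C$, we have $A_\tau(k)\succeq M_\tau/\Gamma(k)$. By Lemma 2(i), the integrand of $Q(\tau)$ is at most $f(\tau)\,\Omega\operatorname{div}y_\tau$.

Choose a smooth compactly supported cutoff $0\le\chi\le1$ with $\mathrm{Per}((1-\chi)\Omega)\le\eta$. Write $\chi$ as a finite sum of smooth functions $\varphi_j\ge0$. Take their supports so small that, on each of them, the functions $\gamma$, $\Omega$, $\bar p$ and $L_c$ ($c\in\mathcal C$) vary by a factor of at most $1+\eta$. Pick a point $z_j$ in the support of $\varphi_j$, and set

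$$b_{j,\tau}=L_\tau(z_j)^{1/2}c_\tau,\qquad\bar H_{j,\tau}=\int\varphi_jH_\tau,\qquad J_{j,\tau}=\int\varphi_j\,Dy_\tau,\qquad\theta_{j,\tau}=\operatorname{tr}J_{j,\tau}\ge0.$$

Lemma 2 and the inequality $\gamma L_\tau\le\bar p$ give

$$Q(\tau)\le\eta f(\tau)+(1+\eta)^3\sum_j\bar p(z_j)\,b_{j,\tau}^\top\bar H_{j,\tau}b_{j,\tau},\tag{6}$$

$$\sum_j\bar p(z_j)\theta_{j,\tau}\le(1+\eta)\kappa,\qquad\sum_j\Omega(z_j)\theta_{j,\tau}\le2\,\mathrm{Per}(\Omega).\tag{7}$$

We now fix $j$, drop it from the notation, and verify the hypotheses of Proposition 1 with $J=J_T$. Write $A=A_\tau(z)=I+\int_0^\tau b_sb_s^\top ds$. Integration by parts gives $J_\tau=-\int y_\tau\nabla\varphi^\top$, so $\|J_\tau\|\le C$.

*The local Jacobian is nearly self-adjoint.* On the support of $\varphi$ we have

$$\|A^{-1/2}A_\tau(k)A^{-1/2}-I\|\le\eta,\qquad A\preceq2A_\tau(k).$$

Since $Dy_\tau=H_\tau(k)A_\tau(k)$, it follows that $\operatorname{tr}(\bar H_\tau A)\le2\theta_\tau\le C$. Moreover, the matrix

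$$X_\tau:=A^{1/2}J_\tau A^{-1/2}-A^{1/2}\bar H_\tau A^{1/2}=\int\varphi\,A^{1/2}H_\tau A^{1/2}\big(A^{-1/2}A_\tau(k)A^{-1/2}-I\big)dk$$

has norm at most $2\eta\theta_\tau$. At $\tau=T$, this shows that $J_T$ is similar to a matrix within $\zeta:=2\eta\theta_T$ of a positive semidefinite one. Testing on unit eigenvectors, all eigenvalues of $J_T$ are within $\zeta$ of $[0,\infty)$.

*The local Jacobian is stable.* Put $Y_\tau=A^{1/2}(J_T-J_\tau)$. We claim that

$$\|Y_\tau\|\le C(1+\Delta_{\lceil\tau\rceil}).\tag{8}$$

Let $u,v$ be unit vectors, and put $\psi=-\partial_v\varphi/\gamma$. Choose $a>0$, depending only on $\varphi$, so that $a|\psi|\le1$ and $a|\nabla\psi|\le\frac14$. Consider the field $d=a\psi A^{1/2}u$. Integration by parts gives

$$a\,u^\top Y_\tau v=[y_T-y_\tau,d].$$

Since $A\succeq I$, on the support of $\varphi$ every vector $e$ satisfies

$$|e^\top(Dd)e|\le\tfrac14|A^{1/2}e|\,|e|\le\tfrac14e^\top Ae\le\tfrac12e^\top A_\tau(k)e .$$

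So for $s\in[0,1]$, the Jacobian of $m_\tau+sd$ has symmetric part at least $A_\tau(k)/2$ everywhere, and at least $A/4$ on the support of $d$. Also $d^\top(A/4)^{-1}d\le4$. Lemma 2, with weight $\gamma$, now gives $\frac{d^2}{ds^2}U(m_\tau+sd)\le4w$. Hence

$$[y_T,m_\tau+d]\le U(m_\tau+d)\le U(m_\tau)+[y_\tau,d]+2w .$$

Thus $[y_T-y_\tau,d]\le U(m_\tau)-[y_T,m_\tau]+2w$. The derivative of the right side in $\tau$ is at most $R\operatorname{diam}(\mathcal P)$ in modulus, so the right side is at most $\Delta_{\lceil\tau\rceil}+C$. This proves (8).

*Summation.* By the definitions of $X_\tau$ and $Y_\tau$, the identity required in Proposition 1 holds. Apply the proposition to each $j$, with $\delta=\eta/\sum_j\Omega(z_j)$, and substitute into (3) and (6).

By (7), the leading terms sum to at most

$$\frac{(1+\eta)^4(1+2n\eta)}2\sum_j\bar p(z_j)\theta_{j,T}\,\ln T\le\Big(\frac\kappa2+O(\eta)\Big)\ln T .$$

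For the error terms, note that $\bar p(z_j)\,b_{j,\tau}^\top A_\tau(z_j)^{-1}b_{j,\tau}\le\Omega(z_j)f(\tau)$. By (7) and (8),

$$\sum_j\Omega(z_j)\epsilon_{j,\tau}\le8\eta\,\mathrm{Per}(\Omega)+\eta+\frac{C(1+\Delta_{\lceil\tau\rceil})}{\ln^3T}.$$

Finally, $\int_0^Tf\le n\ln(1+TR^2)$. Altogether,

$$\sum_t\beta_t\le\Big(\frac\kappa2+O(\eta)\Big)\ln T+C\ln\ln T+\frac C{\ln^3T}\sum_t\ell_t\Delta_t .$$

Choose $\eta$ small and remove the smoothing. ∎

## B Proof of Lemma 8

In this proof, $\gtrsim$ and $\lesssim$ hide positive constants depending only on $n$, and $R$ is large in terms of $n$.

*The adversary.* Let $\mathcal Z=\mathbb Z^n\cap\mathcal C$ and $N=|\mathcal Z|$. Draw a probability vector $q$ on $\mathcal Z$ from the Dirichlet distribution with all parameters equal to $a$. Then draw the $c_t$ independently from $q$. Before round $t$, the posterior of $q$ is Dirichlet with total parameter $\nu_t=Na+t-1$. Denote its mean by $\hat q$.

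Call a probability vector *flat* if all its entries lie in $[\frac1{2N},\frac2N]$. The variance of $\hat q$ is at most that of $q$. So by Chebyshev's inequality we can fix $a$, independently of $t$, such that $q$ and $\hat q$ are both flat with probability at least $\frac12$.

Put $m_q=\sum_{c\in\mathcal Z}q_cL_cc$ and $\Psi(q)=U(m_q)$. The best policy for $q$ earns $\Psi(q)$ per round in expectation, and the algorithm earns at most $\Psi(\hat q)$. Thus

$$V_T\ge\sum_{t=1}^T\mathbf E[\Psi(q)-\Psi(\hat q)].$$

*Reduction to a Hessian.* Smooth $h$ as before. Let $\Sigma_q=\operatorname{diag}(q)-qq^\top$. We use the Stein identity for the Dirichlet law with mean $\hat q$ and total parameter $\nu_t$ (see [GRR17]): for every twice continuously differentiable $\phi$,

$$\nu_t\,\mathbf E\langle\nabla\phi(q),q-\hat q\rangle=\mathbf E\operatorname{tr}(\nabla^2\phi(q)\Sigma_q).$$

Put $q'=(q+\hat q)/2$. Conditionally on the past, apply Jensen's inequality, then convexity, and then this identity with $\phi(q)=\Psi(q')$:

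$$\mathbf E[\Psi(q)-\Psi(\hat q)]\ge\mathbf E[\Psi(q)-\Psi(q')]\ge\tfrac12\mathbf E\langle\nabla\Psi(q'),q-\hat q\rangle=\frac{\mathbf E\operatorname{tr}(\nabla^2\Psi(q')\Sigma_q)}{4\nu_t}.\tag{9}$$

With $H=\nabla^2\tilde h\circ m_{q'}$, the trace in (9) equals

$$\int\gamma\operatorname{tr}\big(H\operatorname{Cov}_{c\sim q}(L_cc)\big)dk .$$

It is always nonnegative. We bound it from below when $q$ and $\hat q$, and hence $q'$, are flat.

*Comparison with the divergence.* Let $|k|\le R/2$, and let $z$ be a lattice point nearest to $k$. The points $z,z+e_1,\dots,z+e_n$ belong to $\mathcal Z$. Fix a vector $u$, and let $S$ be the sum of $\langle u,c\rangle^2$ over these $n+1$ points. Then $\langle u,c\rangle^2\lesssim(1+|c-z|^2)S$ for every $c$, and so

$$\sum_{c\in\mathcal Z}p_c(k)^2\langle u,c\rangle^2\ \gtrsim\ S\ \gtrsim\ \sum_{c\in\mathcal Z}p_c(k)\langle u,c\rangle^2 .$$

Since $\sum_cp_c(k)\lesssim1$, Cauchy–Schwarz gives

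$$\Big(\sum_cq_cp_c(k)\langle u,c\rangle\Big)^2\lesssim N^{-2}\sum_cp_c(k)\langle u,c\rangle^2 .$$

For large $N$, these two estimates imply

$$\operatorname{Var}_{c\sim q}\big(p_c(k)\langle u,c\rangle\big)\gtrsim\sum_cq'_cp_c(k)\langle u,c\rangle^2 .$$

Dividing by $\gamma(k)$, we obtain $\gamma\operatorname{Cov}_{c\sim q}(L_cc)\gtrsim Dm_{q'}$ in the semidefinite order. Let $y=\nabla\tilde h\circ m_{q'}$. Lemma 2, with the weight $\psi=(1-2|k|/R)_+$, gives

$$\operatorname{tr}(\nabla^2\Psi(q')\Sigma_q)\gtrsim\int\psi\operatorname{div}y=\frac2R\int_{|k|\le R/2}\frac{\langle y(k),k\rangle}{|k|}\,dk.\tag{10}$$

*Conclusion.* Substitute (10) into (9) and remove the smoothing. Then $y(k)$ maximizes $\langle\mu(k),\cdot\rangle$ over $\mathcal P$, where

$$\mu(k)=\frac{\sum_cq'_cp_c(k)\,c}{\sum_cq'_cp_c(k)} .$$

Flatness gives $|\mu(k)-k|\lesssim1$. Hence

$$h(k)-\langle y(k),k\rangle\le|\mu(k)-k|\operatorname{diam}(\mathcal P)\lesssim w,$$

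because $\operatorname{diam}(\mathcal P)\le\sqrt{2\pi}\,w$.

The integral of $h(k)/|k|$ over $|k|\le R/2$ is a positive constant, depending only on $n$, times $wR^n$. The integral of $w/|k|$ is $\lesssim wR^{n-1}$, as $n\ge2$. So for large $R$, the right side of (10) is $\gtrsim wR^{n-1}$. We conclude that

$$V_T\gtrsim wR^{n-1}\sum_{t=1}^T\frac1{Na+t-1},$$

and the lemma follows on letting $T\to\infty$. ∎
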